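# The Optimal Average Delay of Advance Reservations That Are Fixed on Arrival

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a reservation algorithm *firm* if it fixes the paths, times and rates of each file transfer when the request is placed. We determine what firmness costs in average delay when requests are Poisson, the traffic law is known, and the load is $1-\varepsilon$. We present a firm algorithm, $\mathtt{Headroom}$, whose average delay is finite at every load below capacity, for every file size law with finite mean. On a fixed network with $|E|$ links, it keeps at most $(3+o(1))|E|/\varepsilon^2$ requests in the system on average as $\varepsilon\to0$. On a single link, and on every tree, this is optimal in the worst case over traffic laws, including the constant 3. For Pareto sizes of index $\beta>1$, on a fixed network with a fixed traffic pattern, the optimal average delay of a firm algorithm has order $\log^2(1/\varepsilon)$ if $\beta<2$, order $\log^3(1/\varepsilon)$ if $\beta=2$, and order $\varepsilon^{-(\beta-2)/(\beta-1)}$ if $\beta>2$. A second algorithm, $\mathtt{Ladder}$, attains these orders. Both algorithms give each file one path, one time interval and one constant rate.

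## I. Introduction

Advance reservation tells the sender of a large file when, where and how fast the file will travel. Cohen, Fazlollahi and Starobinski [1] study three algorithms for this task. $\mathtt{Greedy}$ books the earliest possible completion. $\mathtt{BatchAll}$ and $\mathtt{BatchLim}$ collect requests into batches, and with slightly augmented capacity they are competitive for the maximum delay.

The saturation throughput in [1] is defined by finiteness of the *average* delay, and the simulations there use Poisson arrivals and sizes of finite variance. When the variance is infinite, all three algorithms have infinite average delay at every positive load, even on one link. The usual remedy is to slow down a large file when other files arrive, but this changes its reservation. We therefore ask whether reservations that are never changed can have finite average delay up to capacity for every size law, and how small that delay can be. Throughout, arrivals are Poisson, the algorithm may use the traffic law, and the load is $\rho=1-\varepsilon$.

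We first prove a limitation of all firm algorithms. On one link, for every $\rho<1$, suitable size laws force the mean number of requests in the system to be at least $3\rho^2/\varepsilon^2$, up to an arbitrarily small error. Processor sharing, which is not firm, achieves $\rho/\varepsilon$ for every law.

We then present $\mathtt{Headroom}$, which has finite average delay below capacity on any network and for any size law with finite mean. On a link or a tree it matches the lower bound as $\varepsilon\to0$. It keeps an account of the spare capacity at each future instant, and limits the rate of a new file to a multiple of the square of that account.

The worst size laws spread their load over very many scales. We therefore also treat Pareto laws, for which $\mathtt{Ladder}$ is optimal up to a constant factor. For the index $2.5$ simulated in [1], its average delay has order $\varepsilon^{-1/3}$, whereas that of $\mathtt{Greedy}$ on one link has order $\varepsilon^{-1}$. On one link with Pareto sizes, firmness costs a constant factor over the best preemptive scheduler if the variance is finite, and a factor $\Theta(\log(1/\varepsilon))$ otherwise.

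Section II reviews earlier work. Section III gives the model and the worst-case lower bound. Section IV analyzes $\mathtt{Headroom}$, Section V treats Pareto sizes, and Section VI concludes.

## II. Related Work

Chen and Primet [2] classify reservation schemes whose decisions are fixed on arrival, and compare heuristics by simulation. Our lower bounds allow the multi-interval rate profiles of their most general family, while our algorithms use a single interval and rate. The guarantees in [1], and the similar one for unrelated machines in [3], concern maximum delay. Commitment has also been studied for throughput maximization with deadlines [4].

Without commitment, insensitive bandwidth sharing gives mean delays that depend on the size law only through its mean [5]. On one link, shortest remaining processing time (SRPT) is optimal. For Pareto sizes its mean delay has order $\log(1/\varepsilon)$, $\log^2(1/\varepsilon)$ or $\varepsilon^{-(\beta-2)/(\beta-1)}$, according as $\beta<2$, $\beta=2$ or $\beta>2$ [6], [7]. We use these results only for comparison.

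The closest firm algorithms come from dispatching to first-in first-out (FIFO) servers, which may be viewed as circuits within a link. Splitting a server can weaken the moment conditions for finite delay [8]. Static assignment by size [9], with one circuit per factor of two in size and square-root capacity assignment [10], keeps $\Theta((\sum_k\sqrt{a_k})^2/\varepsilon)$ requests in the system. Here $a_k$ is the load of circuit $k$, and the sum diverges for some laws with finite mean.

The CARD policy of Xie, Grosof and Scully [11] is optimal in heavy traffic for a fixed number of identical servers and finite variance, with delay of order $1/\varepsilon$. $\mathtt{Ladder}$ borrows its idea of steering jobs of borderline size to regulate a queue, and applies it at every scale.

The need to limit the capacity given to huge jobs also appears in work on multiserver delay tails [12]. Serving jobs at constant rates to reduce the variance of the total rate appears in [13]. To our knowledge, the optimal average delay of firm algorithms has not been determined before, either in the worst case or for Pareto sizes.

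## III. Firm Algorithms and their Limitations

### A. Network Model

The network is a directed or undirected graph $G(V,E)$ with capacities $C(e)>0$. It is empty at time $0$, and requests arrive as a Poisson process of rate $\lambda$. Each request has a source, a destination and a file size. These triples are i.i.d., and the size has finite mean. The *load* $\rho$ is the smallest maximum link utilization with which the mean traffic can be routed as a multicommodity flow.

When request $j$ of size $x_j$ arrives at time $t_j$, a *firm* algorithm chooses a delay $T_j$. It also chooses rate functions on paths from the source to the destination, supported in $[t_j,t_j+T_j]$, that carry the whole file. These choices never change, capacities must be respected at all times, and no request is rejected. The algorithm may be randomized and may know the traffic law, but it does not know future arrivals. For integer $n$, put
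$$N_n=\frac1n\,\mathbb E\sum_{t_j\le n}T_j,\qquad N=\limsup_{n\to\infty}N_n .$$
The average delay is $N/\lambda$. In accordance with Little's law, we call $N$ the mean number of requests in the system.

### B. Existing Algorithms

On a link of unit capacity, each algorithm of [1] serves files in disjoint slots: one file per slot for $\mathtt{Greedy}$, and one batch for the others. Files complete at the end of their slot, whose length $\ell$ is fixed by the time it starts.

Requests arriving during a slot therefore incur total expected delay at least $\lambda\ell^2/2$. Moreover, $\ell^2$ is at least the sum of the squared sizes in the slot. If $N<\infty$, all but $o(n)$ of the requests placed by time $n$ are complete by then, in expectation. Hence $N\ge\lambda^2\,\mathbb E[x^2;x\le X]/2$ for every $X$, and infinite variance forces $N=\infty$.

### C. A Lower Bound for All Firm Algorithms

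The hard instance has many widely separated sizes. Small files see the bookings of larger files as fixed, so the capacity left for them, less their mean load, is nearly a martingale across scales. It starts at $\varepsilon$ and must end nonnegative, while high rates give it high variance. The following potential measures this trade-off.

Fix $\gamma\in(0,1)$. On $[-1,1]\times[0,1]$ define
$$\Phi(s,\tau)=\begin{cases}3\tau^2/(s+\gamma)^2,&s\ge0,\\ 3\tau^2/\gamma^2-6\tau^2s/\gamma^3+81s^2/\gamma^6,&s<0,\end{cases}$$
and let $\Psi=\Phi_\tau-\Phi_s$. The function $\Phi$ is convex in $s$ and has a Lipschitz gradient.

**Lemma III.1.** *If $z\ge0$ and $s,s-z\in[-1,1]$, then*
$$\mathbf 1\{z>0\}+\Phi(s-z,\tau)\ge\Phi(s,\tau)+z\Psi(s,\tau).$$

*Proof.* The derivative $\Phi_{ss}$ is nonincreasing in $s$, and $2\Phi_{ss}\ge\Phi_\tau^2$. Indeed, for $s>0$ both sides equal $36\tau^2/(s+\gamma)^4$. For $s<0$ we have $\Phi_{ss}=162/\gamma^6$ and $0\le\Phi_\tau\le18/\gamma^3$. Taylor's formula gives $\Phi(s-z,\tau)\ge\Phi-z\Phi_s+z^2\Phi_\tau^2/4$, with the right side evaluated at $(s,\tau)$. Finally, $1+z^2\Phi_\tau^2/4\ge z\Phi_\tau$. ∎

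**Theorem III.2.** *Consider one link. For every $\rho\in(0,1)$ and $\delta>0$ there is Poisson traffic of load $\rho$, with finitely many file sizes, such that every firm algorithm satisfies*
$$N_n\ge\frac{3\rho^2}{(1-\rho)^2}-\delta\qquad\text{for all }n\ge1 .$$

*Proof.* Take unit capacity, let $M,K,B$ be large integers, and put $a=\rho/K$. For $k=1,\dots,K$, class $k$ has file size $f_k=B^{1-2k}$ and arrival rate $a/f_k$. We may assume that each reservation carries exactly its file. For $0\le k\le K$, a *$k$-block* is an interval $[iB^{-2k},(i+1)B^{-2k})$ with integer $i$.

Let $U$ be uniform on $[0,n)$ and independent of everything else, and let $I_k$ be the $k$-block containing $U$. Let $\mathcal G_k$ be generated by $I_k$, the algorithm's random bits, and the arrivals before $I_k$ begins. Let $\mathcal G_k'$ be generated by $\mathcal G_{k-1}$ and $I_k$.

Let $Y_k(u)$ be the rate reserved at time $u$ by those class-$k$ requests that have delay at most $Mf_k$ and that arrived in the $(k-1)$-block of $u$, but before its $k$-block. Let $Z_k\in[0,1]$ be the average of $Y_k$ over $I_k$, and put $m_k=\mathbb E[Z_k\mid\mathcal G_{k-1}]$. We use four facts.

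1. $m_k\le a$. On $I_{k-1}$, the function $Y_k$ carries only class-$k$ work that arrived in $I_{k-1}$.
2. $\sum_k\mathbb E(a-m_k)\le N_n/M+(M+1)/B$. The left side is the load omitted by the $Y_k$. Requests with $T_j>Mx_j$ account for at most $N_n/M$. Class-$k$ arrivals in the last $Mf_k$ time units of a $(k-1)$-block account for at most $aM/B$. Service within the $k$-block of arrival is at most a fraction $1/B$ of a file.
3. $\mathbb E[Z_k\mid\mathcal G_k']\le Ma$. The event $Z_k>0$ requires a class-$k$ arrival in $I_{k-1}$ at most $Mf_k$ before $I_k$ begins.
4. $\sum_k\mathbb P(Z_k>0)\le N_n+1/B$. The $k$-blocks that begin while a class-$k$ request $j$ is in the system have total length at most $T_j+x_j/B$.

Put $\tau_k=(K-k)a$. Writing $\operatorname{avg}$ for the average over $I_k$, define
$$S_k=1-\tau_k-\operatorname{avg}\sum_{i\le k}Y_i,\qquad S_k'=1-\tau_{k-1}-\operatorname{avg}\sum_{i<k}Y_i .$$
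Then $S_0=1-\rho$, $S_K\ge0$ and $S_k=S_k'+a-Z_k$. The quantities $S_k$, $S_k'$ and $S_k'+a$ lie in $[-1,1]$.

For $i<k$, the restriction of $Y_i$ to $I_{k-1}$ is $\mathcal G_{k-1}$-measurable. This is where firmness is used. It follows that $\Delta_k=S_k'-S_{k-1}$ is $\mathcal G_k'$-measurable and that $\mathbb E[\Delta_k\mid\mathcal G_{k-1}]=0$. Thus $\mathbb E S_k'^2=\mathbb E S_{k-1}^2+\mathbb E\Delta_k^2$, while $\mathbb E|S_k^2-S_k'^2|\le2\,\mathbb E(a+Z_k)\le4a$. Summing gives $\sum_k\mathbb E\Delta_k^2\le5$, so
$$a\sum_k\mathbb E|\Delta_k|\le\sqrt{5/K}.\tag{1}$$

By Lemma III.1,
$$\mathbb P(Z_k>0)+\mathbb E\Phi(S_k,\tau_k)\ge\mathbb E\Phi(S_k'+a,\tau_k)+\mathbb E[Z_k\Psi(S_k'+a,\tau_k)].$$
Write $\Phi^{(k)},\Psi^{(k)}$ for the values at $(S_k,\tau_k)$, and $c$ for constants depending only on $\gamma$. By Jensen's inequality and Taylor's formula, the first term on the right is at least
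$$\mathbb E[\Phi^{(k-1)}-a\Psi^{(k-1)}]-ca^2 .$$
By facts 1 and 3, the second is at least
$$\mathbb E[m_k\Psi^{(k-1)}]-cMa\,\mathbb E|\Delta_k|-ca^2 .$$
Sum over $k$, and use $\Phi^{(K)}=0$, facts 1, 2 and 4, and (1). This gives
$$\Big(1+\frac cM\Big)N_n\ge\frac{3\rho^2}{(1-\rho+\gamma)^2}-c\Big(\frac{M}{\sqrt K}+\frac MB\Big).$$
Choose $\gamma$ small, then $M$ large, and then $K$ and $B$ large. ∎

## IV. An Algorithm for Arbitrary File Sizes

Fix the network and $\theta\in(0,1)$. In this section, implied constants and $o(1)$ terms depend only on these, and not on the traffic. We assume that $\varepsilon$ is sufficiently small and that the load is *at most* $1-\varepsilon$. Put
$$\eta=\varepsilon^{5/4},\qquad\varepsilon'=\varepsilon-6\eta,\qquad\kappa=\frac1{(1-\eta)(1-3\eta)}\le1+5\eta .$$

### A. Preparing the Requests

Each request first goes through three steps.

1. Choose a simple path at random, according to an optimal routing of the mean traffic.
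2. If the size is below $x_0=\eta\min_eC(e)/\lambda$, pad it to $x_0$. The mean traffic on each link $e$ is now at most $(1-\varepsilon+\eta)C(e)$.
3. Classify the request by its path and its size octave $[2^k,2^{k+1})$. A class with mean traffic $a\ge\varepsilon^{1/2}$ is *heavy*. It has a private circuit of rate $(1+\eta)a$, on which its requests are booked in FIFO order.

Within an octave, $\mathbb Ex^2\le2(\mathbb Ex)^2$. By the Pollaczek–Khinchine formula, a heavy class therefore contributes at most $1/\eta$ to $N$. There are $O(\varepsilon^{-1/2})$ heavy classes, so together they contribute $O(\varepsilon^{-7/4})$.

The other requests are *light*. Their types $z=(P,x)$, each a path and a size, arrive with an intensity measure $\nu(dz)$. Each octave carries light traffic $O(\varepsilon^{1/2})$, since the number of paths is fixed. Let $\tau_e(x)\in[0,1]$ be the utilization of $e$ due to light requests of size at most $x$. Define
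$$w_e(x)=\frac1{3(\tau_e(x)+\theta)},\qquad\varphi(\sigma)=\min(\sigma,1/\theta)^2 .$$

### B. The $\mathtt{Headroom}$ Algorithm

For a duration $D>0$, let $g=g(D)$ be the largest integer power of two not exceeding $\eta D$. The *window* $I(t,D)$ is the union of the intervals $[ig,(i+1)g)$, with integer $i$, contained in $[t+g,t+D]$. It has length at least $(1-3\eta)D$ and lies in $[t+\eta D/2,\,t+D]$.

At each time $t>0$, the algorithm holds an offer $D(z,t)$ for every light type $z=(P,x)$. The corresponding rate and reservation are
$$r(z,t)=\frac{x}{(1-3\eta)D(z,t)},\qquad y_{z,t}(u)=r(z,t)\,\mathbf 1\{u\in I(t,D(z,t))\}.$$
For each link $e$ and instant $u$, it compares the light bookings made so far with their compensator:
$$R^e_t(u)=\sum_{t_j\le t,\ e\in P_j}y_{z_j,t_j}(u),\qquad\bar R^e_t(u)=\int_0^t\!\!\int_{e\in P}y_{z,s}(u)\,\nu(dz)\,ds .$$
The *headroom* is
$$\sigma^e_t(u)=1-\frac{R^e_t(u)-\bar R^e_t(u)}{\varepsilon'C(e)} .$$
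A *checkpoint* is a light arrival time or a multiple of $x_0$. Let $\hat t$ be the last checkpoint strictly before $t$. The algorithm proceeds as follows.

1. Call $D$ *unsafe* for $z$ at $t$ if, for some $e\in P$ and $u\in[t+\eta D/2,\,t+D]$,
$$\frac{x}{(1-3\eta)D}>\varepsilon'^2\,C(e)\,w_e(x)\,\varphi\big(\sigma^e_{\hat t}(u)\big).\tag{2}$$
2. Set
$$D(z,t)=x+\sup\{D-\eta(t-s):\ 0<s\le t,\ D\text{ unsafe for }z\text{ at }s\}.\tag{3}$$
3. If a request of type $z$ arrives at $t$, reserve $y_{z,t}$ along $P$.

The offer depends only on arrivals strictly before $t$. It exceeds every duration that is unsafe at $t$, so it is itself safe. In particular, $r(z,t)=O(\varepsilon^2)$. Also $D(z,t)\ge x$, and $D(z,t)+\eta t$ is nondecreasing in $t$.

**Lemma IV.1.** *The offers are finite, all headrooms stay positive, and no capacity is exceeded. Moreover, for every $z$ and $u$,*
$$\int_0^\infty y_{z,s}(u)\,ds\le\kappa x.\tag{4}$$

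*Proof.* We use induction over checkpoints. Between light arrivals, $\sigma^e_t(u)$ is nondecreasing in $t$. Since the offer is safe, an arrival that finds headroom $\sigma$ lowers it by at most $\varepsilon'w_e(x)\varphi(\sigma)\le J\sigma$, where $J=\varepsilon/(3\theta^2)\le1/2$. After $i$ arrivals, all headrooms are therefore at least $2^{-i}$. This bounds the unsafe durations, so (3) defines finite offers up to the next checkpoint.

Suppose that the window offered to $z$ at time $s_0$ contains $u$. Then $D(z,s_0)\ge u-s_0$, so $D(z,s)\ge(1-\eta)(u-s_0)$ for all $s\in[s_0,u]$. Thus $\int_{s_0}^uy_{z,s}(u)\,ds\le\kappa x$. Letting $s_0$ decrease to the infimum of such times proves (4).

Positivity of the headroom gives $R^e_t(u)<\varepsilon'C(e)+\bar R^e_t(u)$. By (4), the light bookings and the private circuits together use a fraction of $C(e)$ that is at most $\varepsilon'+(1+5\eta)(1-\varepsilon+\eta)\le1$. ∎

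### C. Delay Analysis

Fix $e$ and $u$, and write $\sigma_t=\sigma^e_t(u)$. An arrival of type $z$ at time $s$ would lower the headroom by the fraction
$$\xi(z,s)=\frac{y_{z,s}(u)\,\mathbf 1\{e\in P\}}{\varepsilon'C(e)\,\sigma_{s-}}\le J .$$
Put $Q_t=\int_0^t\int\xi(z,s)^2\,\nu(dz)\,ds$.

**Lemma IV.2.**

*(a) For $x\ge0$, the types of size greater than $x$ contribute at most $\frac\kappa3\ln\frac{1+\theta}{\tau_e(x)+\theta}$ to $Q_\infty$.*

*(b) For $q>0$ and $c_q=\frac{q(q+1)}{2(1-J)^{q+2}}$, the process $\sigma_t^{-q}\exp(-c_qQ_t)$ is a supermartingale.*

*(c) For $b>0$, $\mathbb P(\inf_t\sigma_t<b)=O(b^{32})$.*

*Proof.* Safety gives $\xi(z',s)^2\le y_{z',s}(u)\,w_e(x')/C(e)$ for a type $z'$ of size $x'$ that uses $e$. By (4), the contribution in (a) is at most
$$\kappa\int_{(x,\infty)}\frac{d\tau_e(x')}{3(\tau_e(x')+\theta)}\le\kappa\int_{\tau_e(x)}^1\frac{d\tau}{3(\tau+\theta)} .$$
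The inequality holds also in the presence of atoms, because $\tau_e(x')$ includes the atom at $x'$.

The drift of $\sigma^{-q}$ is $\sigma^{-q}\int[(1-\xi)^{-q}-1-q\xi]\,d\nu$, which is at most $c_q\sigma^{-q}\int\xi^2d\nu$. So the process in (b) is a nonnegative local supermartingale, and hence a supermartingale.

Part (a) with $x=0$ gives $Q_\infty=O(1)$. Part (c) now follows from the maximal inequality, with $q=32$. ∎

The rounding of windows allows union bounds over $u$. Suppose $u\ge s+h$, and let $u'$ be $u$ rounded down to a multiple of $g(h/2)$. Then
$$u'\ge s+h/2\qquad\text{and}\qquad\sigma^e_s(u')=\sigma^e_s(u).\tag{5}$$
Indeed, a window offered by time $s$ that contains either point has duration $D\ge h/2$. It is a union of dyadic intervals of length at least $g(h/2)$, so it contains both points.

Now fix a light type $z=(P,x)$ and a time $t$. Put
$$H_0=x\varepsilon^{-3},\qquad t_0=\max(0,\,t-2H_0/\eta),\qquad\sigma^*_e=\sigma^e_{t_0}(t).$$
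Let $\mathcal B_H$ be the event that, for some $s\le t$, some $D\ge\max(H,\eta(t-s))$ is unsafe for $z$ at $s$. It contains the event $D(z,t)>x+H$.

**Lemma IV.3.** *For $H\ge H_0$, $\mathbb P(\mathcal B_H)=O\big(\eta^{-3}(x/(\varepsilon^2H))^{16}\big)$.*

*Proof.* Consider a witness $(s,D)$ with $D\in[H',2H')$, where $H'=2^iH$ and $i\ge0$. The instant $u$ in (2) lies in $[t-2H'/\eta,\,t+2H']$ and satisfies $u\ge\hat s+\eta H'/2$. Since $w_e\ge1/6$, we have $\varphi(\sigma^e_{\hat s}(u))=O(x/(\varepsilon^2H'))$. This is less than $1$, so the same bound holds for $\sigma^e_{\hat s}(u)^2$. By (5), we may replace $u$ by one of $O(\eta^{-3})$ deterministic points. Apply Lemma IV.2(c) to each point and link, and sum over $i$. ∎

The next lemma compares all the headrooms that matter to $z$ with the single value $\sigma_e^*$.

**Lemma IV.4.** *With probability $1-O(\varepsilon^2)$, for all $e\in P$, $s\ge t_0$ and $u\in[s+\eta x/2,\,t+H_0]$,*
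$$\sigma^e_s(u)\ge\sigma^*_e-\varepsilon^{1/8}.$$

*Proof.* Put $\Lambda=3H_0/\eta$. By (5), it suffices to treat the multiples $u$ of $g(\eta x/4)$ in $[t_0,t_0+\Lambda]$, with $t_0\le s\le u-\eta x/4$. Their number is polynomial in $1/\varepsilon$. Fix such a $u$ and a link $e$, and consider the martingale
$$M_s=\sigma^e_s(u)-\sigma^e_{\min(s,t_0)}(t),\qquad0\le s\le u-\eta x/4 .$$
It starts at $0$ and has jumps of size $O(\varepsilon)$.

An offer at time $s$ to a type $z'$ of size $x'$ affects $M$ in only two cases. Either $s\le t_0$ and its window contains exactly one of $u$ and $t$, or $s>t_0$ and its window contains $u$. In both cases $D(z',s)\ge\eta x/4$, and the window has an endpoint in $[t_0,t_0+\Lambda]$.

Let $\Gamma(z')$ be the integral of $r(z',s)^2$ over these times $s$. The predictable quadratic variation of $M$ is $O(\varepsilon^{-2})\int\Gamma\,d\nu$. By (4), the integral of $r(z',s)$ over the same times is at most $2\kappa x'$. There are three ranges of sizes.

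- If $x'\le\varepsilon^5x$, then $r=O(x'/(\eta x))=O(\varepsilon^{15/4})$. So $\Gamma=O(\varepsilon^{15/4}x')$.
- If $\varepsilon^5x<x'<\varepsilon^{-6}x$, then $\Gamma=O(\varepsilon^2x')$. These sizes span $O(\log(1/\varepsilon))$ octaves, so their total light traffic is $O(\varepsilon^{1/2}\log(1/\varepsilon))$.
- If $x'\ge\varepsilon^{-6}x$, then $\eta D(z',s)\ge\eta x'\ge\Lambda$. Consider the times with $D(z',s)\in[H,2H)$. The endpoint condition puts $s$ or $s+D(z',s)$ within $6\eta H$ of $t_0$. Both expressions increase in $s$ at rate at least $1-\eta$, so these times have measure $O(\eta H)$. They contribute $O(\eta x'^2/H)$ to $\Gamma$. Only $H=\Omega(x'/\varepsilon^2)$ can occur, and summing over powers of two gives $\Gamma=O(\eta\varepsilon^2x')$.

The predictable quadratic variation is therefore at most a deterministic $v=O(\varepsilon^{1/2}\log(1/\varepsilon))$. We apply the Bernstein–Freedman inequality [14]: a martingale starting at $0$, with jumps bounded by $b$ and predictable quadratic variation at most $v$, satisfies
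$$\mathbb P(\sup|M|\ge h)\le2\exp\big(-h^2/(2v+2bh)\big).$$
For $h=\varepsilon^{1/8}$ this is at most $\exp(-\varepsilon^{-1/5})$. A union bound completes the proof. ∎

**Theorem IV.5.** *For every network and $\delta>0$ there are $\theta,\varepsilon_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$ and all Poisson traffic of load at most $1-\varepsilon$, the algorithm $\mathtt{Headroom}$, given the traffic law, satisfies*
$$N\le(3+\delta)\,|E|/\varepsilon^2 .$$

*Proof.* Let $\mathcal A$ be the event that $\mathcal B_{H_0}$ fails, the conclusion of Lemma IV.4 holds, and $\inf_s\sigma^e_s(t)\ge\varepsilon^{1/16}$ for all $e\in P$. The last three lemmas give $\mathbb P(\mathcal A^c)=O(\varepsilon^2)$. Hence
$$\mathbb E[D(z,t);\mathcal A^c]\le(x+H_0)\,\mathbb P(\mathcal A^c)+\int_{H_0}^\infty\mathbb P(\mathcal B_H)\,dH=O(x/\varepsilon).\tag{6}$$

On $\mathcal A$, consider a pair $(s,D)$ in (3) with $D-\eta(t-s)>x$. Since $\mathcal B_{H_0}$ fails, we have $x<D<H_0$ and $s>t-H_0/\eta$. Since $s-\hat s\le x_0\le x$, we also have $\hat s\ge t_0$. Lemma IV.4 thus applies to the headroom in (2), which is at least $(1-\varepsilon^{1/16})\sigma_e^*$. Using $1/\varphi(\sigma)\le\sigma^{-2}+\theta^2$, we obtain on $\mathcal A$
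$$D(z,t)\le2x+(1+o(1))\frac{x}{\varepsilon^2}\sum_{e\in P}\frac{3(\tau_e(x)+\theta)}{C(e)}\big((\sigma^*_e)^{-2}+\theta^2\big).\tag{7}$$

Next we bound $Q_{t_0}$ for the link $e$ and the instant $u=t$. An offer made in $(0,t_0]$ whose window contains $t$ has duration at least $2H_0/\eta$. For sizes at most $x$, its rate is then at most $\varepsilon^3$. By (4), on $\mathcal A$ these sizes contribute $O(\varepsilon^{3-2-1/8})=o(1)$ to $Q_{t_0}$. Lemma IV.2(a) bounds the contribution of the larger sizes. Since $c_2=3+o(1)$, Lemma IV.2(b) gives
$$\mathbb E[(\sigma^*_e)^{-2};\mathcal A]\le(1+o(1))\frac{1+\theta}{\tau_e(x)+\theta}.\tag{8}$$

Combining (6)–(8), uniformly in $z$ and $t$,
$$\mathbb ED(z,t)\le\big(3(1+\theta)(1+\theta^2)+o(1)\big)\,\frac{x}{\varepsilon^2}\sum_{e\in P}\frac1{C(e)} .$$
Offers are predictable, so the light requests contribute at most $\sup_t\int\mathbb ED(z,t)\,\nu(dz)$ to $N$. Moreover, $\int_{e\in P}x\,\nu(dz)\le C(e)$ for each link $e$. Add the $O(\varepsilon^{-7/4})$ from the heavy classes, and choose first $\theta$ and then $\varepsilon_0$ small. ∎

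**Corollary IV.6.** *On every network, all Poisson traffic with finite mean size and load $\rho<1$ admits a firm algorithm with finite average delay. On a fixed tree, and in particular on one link,*
$$\sup_{\text{traffic of load }\rho}\ \ \inf_{\text{firm algorithms}}N=\frac{(3+o(1))\,|E|}{(1-\rho)^2}\qquad\text{as }\rho\to1 .$$

*Proof.* Both upper bounds follow from Theorem IV.5 with $\varepsilon=\min(\varepsilon_0,1-\rho)$. For the lower bound, place an independent copy of the traffic of Theorem III.2 between the ends of each link. Apply that theorem to each link, treating the arrivals at the other links as random bits. ∎

## V. Pareto File Sizes

Fix a network and a distribution of source–destination pairs. Sizes are independent of the pair. They have a fixed density, supported on $[1,\infty)$ and lying between two positive multiples of $x^{-\beta-1}$ there, where $\beta>1$. After a change of units, this includes the shifted Pareto law of [1].

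We let $\lambda$ increase so that $\varepsilon=1-\rho\to0$. Implied constants may depend on all the fixed data, and $\asymp$ denotes equality up to such constants. Put
$$K=\Big\lceil\frac{\log_2(1/\varepsilon)}{\beta-1}\Big\rceil,\qquad\mu_k=\begin{cases}1,&\beta<2,\\k,&\beta=2,\\2^{(\beta-2)k},&\beta>2.\end{cases}$$

### A. A Bound on the Work Booked Ahead

To avoid wasting capacity during a lull in arrivals, a firm algorithm must have booked work into the lull beforehand. The following lemma quantifies this for any size law.

**Lemma V.1.** *Consider a unit link with load $\rho=1-\varepsilon$ and file size $Y$. Put $\psi(x)=\lambda\mathbb E[Y\min(Y/x,1)]$. Suppose that $m=\ln(\psi(x)/(16\varepsilon))\ge8$ and $\lambda\mathbb E[Y;Y>X]\le\psi(x)/8$. Then every firm algorithm with $N<\infty$ satisfies*
$$\liminf_{n\to\infty}\frac1n\,\mathbb E\sum_{t_j\le n,\ x_j\le X}x_jT_j\ge\frac{mx}8 .$$

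*Proof.* Write $\psi=\psi(x)$ and $H=mx/\psi$. Let $\mathcal L_t$ be the event that the work arriving in $(t,t+H]$ is at most $(\rho-\psi/2)H$.

To bound its probability, thin the arrivals in this interval, deleting a file of size $Y$ with probability $\min(Y/x,1)$. The remaining work has mean $(\rho-\psi)H$ and variance at most $Hx\psi$. By Chebyshev's inequality, $\mathcal L_t$ has probability at least $1-4/m\ge1/2$ under the thinned law. The likelihood ratio of the thinned law to the original one has second moment
$$\exp\big(H\lambda\,\mathbb E[\min(Y/x,1)^2]\big)\le\exp(H\psi/x)=e^m .$$
The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal L_t)\ge e^{-m}/4=4\varepsilon/\psi$.

We may assume that reservations carry exactly their files. Let $F_t$ be the work booked into $(t,t+H]$ by time $t$, which is independent of $\mathcal L_t$. The unused capacity $O_t$ in this interval is at least $\mathbf 1_{\mathcal L_t}(\psi H/2-F_t)$. Therefore
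$$\mathbb EF_t\ge\frac{\psi H}2-\frac{\psi}{4\varepsilon}\,\mathbb EO_t .\tag{9}$$

The expected number of unfinished requests at time $n$ is at most $(\lambda+N_n)\sqrt n$, since each either arrived after $n-\sqrt n$ or has delay at least $\sqrt n$. For any $X'$, the expected unfinished work is thus at most $X'(\lambda+N_n)\sqrt n+n\lambda\mathbb E[Y;Y>X']$. It is therefore $o(n)$, and the expected unused capacity in $[0,n]$ is $\varepsilon n+o(n)$.

Integrate (9) over $t\in[0,n-H]$. Request $j$ contributes at most $x_j\min(T_j,H)$ to $\int F_t\,dt$, and $\int O_t\,dt$ is at most $H$ times the unused capacity in $[0,n]$. Hence
$$\frac1n\,\mathbb E\sum_{t_j\le n}x_j\min(T_j,H)\ge\frac{\psi H}4-o(1).$$
Files larger than $X$ contribute at most $\psi H/8$. This leaves $\psi H/8=mx/8$. ∎

### B. The $\mathtt{Ladder}$ Algorithm

Choose paths at random according to a fixed optimal routing. Give each path a private capacity equal to its mean traffic divided by $\rho$. These capacities fit in the network and do not depend on $\lambda$. It therefore suffices to describe the algorithm on a unit link of load $\rho$.

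Class $k\ge1$ consists of the sizes in $[2^{k-1},2^k)$ and has load $a_k\asymp2^{(1-\beta)k}$. Put $A_0=0$ and
$$A_k=a_1+\dots+a_k+\frac{a_{k+1}}2,\qquad\delta_k=\frac{\varepsilon}{4(1+|K-k|)^2}.$$

1. Divide the link into circuits $k=1,2,\dots$ of rates $A_k-A_{k-1}+\delta_k$. These sum to $\rho+\sum_k\delta_k\le1$.
2. Let $U_k(t)$ be the work assigned to circuits $1,\dots,k$ by time $t$, minus $A_kt$. Thus $U_0=0$.
3. Assign class 1 to circuit 1. Assign a request of class $k+1$ to circuit $k$ if it finds $U_k<0$, and to circuit $k+1$ otherwise.
4. Book each circuit in FIFO order.

**Lemma V.2.** *For all $k\ge1$, $t\ge0$ and $\delta>0$,*
$$\mathbb E\sup_{s\le t}\big(|U_k(s)|-\delta(t-s)\big)=O\big(2^k\mu_k\log(2+a_k/\delta)\big).$$

*Proof.* Let $X^+(s)$ be the work of classes $1,\dots,k$ arriving by time $s$, minus $A_ks$. Let $X^-(s)$ be $A_ks$ minus the work of classes $1,\dots,k+1$. Put $Q^\pm(s)=\sup_{s'\le s}(X^\pm(s)-X^\pm(s'))$. While $U_k\ge0$ it moves with $X^+$, and while $U_k<0$ it moves with $-X^-$. Considering its last change of sign gives
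$$-Q^-(s)\le U_k(s)\le2^{k+1}+Q^+(s).$$

Let $(X,Q)$ be either of the two pairs. Put $a=a_{k+1}$, $v=\lambda\mathbb E[x^2;x<2^{k+1}]$ and $b=4v/a$. Then $b\ge2^{k+2}$ and $b\asymp2^k\mu_k$. The process $X$ has stationary independent increments, drift $-a/2$, variance rate at most $v$, and jumps of size at most $b$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\ln\mathbb Ee^{X(1)/b}\le-\frac a{2b}+\frac v{b^2}<0 .$$
Time reversal and the maximal inequality give $\mathbb P(Q(s)\ge y)\le e^{-y/b}$.

Over a time of at most $b/a$, the increment of $X$ has mean at least $-b/2$ and variance at most $b^2/4$. It is therefore at least $-2b$ with probability at least $1/2$. By the strong Markov property, if $Q$ exceeds $y$ within a given interval of length at most $b/a$, then it ends that interval at $y-2b$ or above with probability at least $1/2$. So $Q$ exceeds $y$ in the interval with probability at most $2e^{2-y/b}$.

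Cover $[0,t]$ by such intervals, counting backward from $t$. Then
$$\mathbb P\Big(\sup_{s\le t}\big(Q(s)-\delta(t-s)\big)>y\Big)\le2e^{2-y/b}\sum_{i\ge0}e^{-i\delta/a}\le2e^2(1+a/\delta)\,e^{-y/b}.$$
Integrating the smaller of this bound and $1$ proves the lemma. ∎

**Theorem V.3.** *Under the assumptions of this section, the smallest average delay of a firm algorithm, as $\varepsilon\to0$, is*
$$\begin{cases}\Theta\big(\log^2(1/\varepsilon)\big),&1<\beta<2,\\ \Theta\big(\log^3(1/\varepsilon)\big),&\beta=2,\\ \Theta\big(\varepsilon^{-(\beta-2)/(\beta-1)}\big),&\beta>2,\end{cases}$$
*and $\mathtt{Ladder}$ attains this order.*

*Proof.* In each case the stated order is that of $\Sigma=\sum_{k=1}^K\mu_k(K-k+1)$. Since $\lambda\asymp1$, it suffices to compare $N$ with $\Sigma$.

*Upper bound.* The workload of circuit $k$ is
$$W_k(t)=\sup_{s\le t}\big[(U_k-U_{k-1})(t)-(U_k-U_{k-1})(s)-\delta_k(t-s)\big].$$
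Lemma V.2 with $\delta=\delta_k/2$ gives $\mathbb EW_k(t)=O(2^k\mu_k\log(2+a_k/\delta_k))$.

Only classes $k$ and $k+1$ can enter this circuit. They arrive as a Poisson process of rate $O(a_k2^{-k})$, and a request that enters at time $t$ has delay at most $(W_k(t-)+2^{k+1})/(a_k/2+\delta_k)$. The circuit therefore contributes
$$O\big(\mu_k\min(1,a_k/\delta_k)\log(2+a_k/\delta_k)\big)$$
to $N$. Now $a_k/\delta_k\asymp2^{(\beta-1)(K-k)}(1+|K-k|)^2$. A term with $k\le K$ is thus $O(\mu_k(K-k+1))$, and the terms with $k>K$ sum to $O(\mu_K)$. Hence $N=O(\Sigma)$.

*Lower bound.* By linear programming duality for concurrent flow, there are lengths $\ell(e)\ge0$, independent of $\lambda$, with $\sum_eC(e)\ell(e)=1$ and $\lambda\mathbb E[xL]=\rho$. Here $L$ is the $\ell$-distance from the source of a request to its destination.

Multiply each request's size and total rate by its $L$. The scaled rates sum to at most $1$ at all times. A firm network algorithm thus gives a firm algorithm on a unit link, with sizes $Y=xL$, load $\rho$ and the same delays. Requests with $L=0$ are discarded.

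For large $x$ we have $\mathbb P(Y>x)\asymp x^{-\beta}$. So $\psi(x)$ has order $x^{1-\beta}$, $(\log x)/x$ or $1/x$ in the three cases, and $\psi$ is continuous. Take a large constant $k_0$. For $k_0\le k\le K-k_0$, put $X=2^k$ and choose $x$ with
$$\psi(x)=8\lambda\mathbb E[Y;Y>X]\asymp2^{(1-\beta)k}.$$
Then $x\asymp2^k\mu_k$, $m\ge8$ and $m\asymp K-k$. If $N<\infty$, Lemma V.1 gives
$$\liminf_{n\to\infty}\frac1n\,\mathbb E\sum_{t_j\le n,\ Y_j\le2^k}2^{-k}Y_jT_j=\Omega\big(\mu_k(K-k)\big).$$
Sum over $k$. Since $\sum_{k:\,2^k\ge Y_j}2^{-k}Y_j\le2$ for each request, we obtain $N=\Omega(\Sigma)$. ∎

## VI. Conclusion

Under Poisson traffic with a known law, reservations can be fixed completely on arrival and still have finite average delay up to capacity, whatever the tail of the file sizes, provided their mean is finite. On one link near capacity, the worst-case optimal delay is $(3+o(1))/(1-\rho)^2$ mean transmission times, against $1/(1-\rho)$ for processor sharing. For Pareto sizes on one link, the loss relative to SRPT is at most logarithmic. Our lower bounds allow path dispersion and varying rates, while the algorithms that match them use neither.

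The delay bounds for our algorithms are asymptotic in the load, and we have not simulated them. $\mathtt{Ladder}$ needs one comparison to assign a request, but we claim no running time bound for $\mathtt{Headroom}$. It remains open whether the constant 3 can be attained without knowledge of the traffic law, and what the exact worst-case constant is in networks with alternative routes.

## References

[1] R. Cohen, N. Fazlollahi and D. Starobinski, "Throughput optimal on-line algorithms for advanced resource reservation in ultra high-speed networks," arXiv:0711.0301, 2007.

[2] B. B. Chen and P. Primet, "A flexible bandwidth reservation framework for bulk data transfers in grid networks," arXiv:cs/0606076, 2006.

[3] S. Anand, K. Bringmann, T. Friedrich, N. Garg and A. Kumar, "Minimizing maximum (weighted) flow-time on related and unrelated machines," *Algorithmica*, 2017.

[4] L. Chen, F. Eberle, N. Megow, K. Schewior and C. Stein, "A general framework for handling commitment in online throughput maximization," arXiv:1811.08238, 2018.

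[5] T. Bonald and A. Proutière, "Insensitive bandwidth sharing in data networks," *Queueing Systems*, 2003.

[6] N. Bansal and D. Gamarnik, "Handling load with less stress," *Queueing Systems*, 2006.

[7] M. Lin, A. Wierman and B. Zwart, "Heavy-traffic analysis of mean response time under shortest remaining processing time," *Performance Evaluation*, 2011.

[8] A. Scheller-Wolf and K. Sigman, "Delay moments for FIFO GI/GI/s queues," *Queueing Systems*, 1997.

[9] M. Harchol-Balter, M. Crovella and C. Murta, "On choosing a task assignment policy for a distributed server system," *Journal of Parallel and Distributed Computing*, 1999.

[10] L. Kleinrock, *Communication Nets: Stochastic Message Flow and Delay*, McGraw-Hill, 1964.

[11] R. Xie, I. Grosof and Z. Scully, "Heavy-traffic optimal size- and state-aware dispatching," *Proc. ACM Meas. Anal. Comput. Syst.*, 2024, arXiv:2312.16377.

[12] Z. Li, M. Harchol-Balter and A. Scheller-Wolf, "DynaSPLIT: Strong tail-optimal scheduling for the M/G/n with heavy-tailed job sizes," arXiv:2610.17329, 2026.

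[13] Y. Nakahira, A. Ferragut and A. Wierman, "Generalized exact scheduling: A minimal-variance distributed deadline scheduler," *Operations Research*, 2023.

[14] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," *Annals of Statistics*, 1995.
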